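# Tight Size Bounds for Extended Formulations of Optimal Classification Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu and Fan (2026) gave an exact linear programming (LP) formulation for classification trees of depth $D$ on $F$ binary features. It has on the order of $2^D D!\binom FD$ columns. We determine how far this size can be reduced. For the misclassification objective and $D\le 2F/3$, the smallest exact formulation has worst-case size $2^{D+o(D)}\binom FD$, uniformly in $F$. With position-dependent split penalties the answer is $4^{D+o(D)}\binom FD$ for $\log^5F\le D\le 2F/3$, and $5^{F+o(F)}$ at unrestricted depth. At fixed depth, approximation does not lower the exponent $D$. There are datasets with at most $F^\varepsilon$ observations on which every relaxation of size $F^{D-\varepsilon}$ gives an error bound below $\varepsilon$ for some subsample whose optimal error is at least $1/2-\varepsilon$. All lower bounds are unconditional.

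## 1 Introduction

An optimal classification tree (OCT) minimizes training loss and split penalties over all trees of a given maximum depth. Finding one requires both a good tree and a proof that no tree is better. In mathematical programming approaches that proof rests on LP bounds, so the relation between the size of a formulation and the strength of its bound is central.

### 1.1 Optimal Classification Trees

The mixed-integer models of Bertsimas and Dunn (2017) and Aghaei et al. (2025) have size polynomial in the numbers of observations, features, and tree positions, but their relaxations are not integral. Convex hulls are known for depth two (Organ et al. 2026) and for a depth-one model with a single ordered feature (Hu et al. 2026).

Tu and Fan (2026, Theorem 1) obtain a convex hull at every depth. Their junction-tree LP (JT-LP) indexes its columns by ordered paths. With $K$ classes and no repeated feature on a path, it has more than $2^{D-1}K^2D!\binom FD$ columns.

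Dynamic programming methods merge paths that impose the same conditions in different orders (Guijarro et al. 1999, Nijssen and Fromont 2007). Martin et al. (1990) show how recursions of this kind yield integral LPs. Koch et al. (2023) prove running-time lower bounds for constructing decision trees under the randomized exponential time hypothesis.

### 1.2 Discussion

This literature leaves open whether a different choice of variables could give a much smaller exact LP. It also leaves open whether a small relaxation could always be nearly exact. We know of no earlier lower bound for arbitrary OCT formulations beyond the dimension of the polytope.

Such questions reduce to nonnegative rank (Yannakakis 1991, Fiorini et al. 2015, Braun et al. 2015). For constraint satisfaction, Chan et al. (2016), Lee et al. (2015), and Kothari et al. (2017) transfer Sherali–Adams lower bounds to arbitrary LPs. Gajarský et al. (2018) obtain parameterized lower bounds by letting one choice encode many Boolean variables. We use these ideas. The difficulty specific to trees is to embed a hard matrix while giving up almost none of the depth, the features, or the branch values.

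### 1.3 Proposed Approach and Contributions

We make three contributions.

First, we record an exact formulation that is smaller than JT-LP by a factor $D!/2^{O(D)}$ (Theorem 1). This step applies the method of Martin et al. to the known recursion.

Second, we prove that no extended formulation is substantially smaller (Theorem 2). The resulting bounds replace the size in the theorem of Tu and Fan by the optimal one, up to lower-order terms in the exponent.

Third, we identify a threshold at fixed depth (Theorem 3). Size $O(F^D)$ suffices for exactness, whereas size $F^{D-\varepsilon}$ can leave almost the largest possible gap, even with few observations.

Section 2 gives the formulation, Sections 3 and 4 give the lower bounds, and Section 5 concludes. Complete proofs follow in the Electronic Companion.

## 2 State Formulation

We describe the model and its polytopes, and then build an LP on merged paths.

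### 2.1 Problem Setup

Observation $i\in I=\{1,\dots,n\}$ has features $z_i\in\{0,1\}^F$ and a label $y_i$ from $K$ classes. Each node of a tree splits on a feature or predicts a class, and nodes of depth $D$ must predict. As in the implementation of Tu and Fan, no feature is repeated on a path. We take $D\le F$ and use logarithms to base two.

The *history* of a node is the sequence $(f_1,b_1),\dots,(f_d,b_d)$ of features and branch values leading to it. Its *position* is the string $b_1\cdots b_d$, and its *cell* is the unordered set of these pairs. Ancestor-local requirements prescribe the admissible actions for each history. Let $\mathcal T$ be the set of admissible trees.

For $T\in\mathcal T$, let $p^T_{ik}$ indicate that $T$ assigns class $k$ to observation $i$. Let $\beta^T_{vf}$ indicate that $T$ splits on $f$ at position $v$. The objective of Tu and Fan is

$$
J(T)=\frac1n\sum_{i\in I}\bigl(1-p^T_{i,y_i}\bigr)+\sum_{v,f}\lambda_{vf}\,\beta^T_{vf}. \tag{1}
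$$

**Definition 1 (Tree polytopes).** Put
$$
\Pi=\operatorname{conv}\{(p^T,\beta^T):T\in\mathcal T\},\qquad \Pi_0=\operatorname{conv}\{p^T:T\in\mathcal T\}.
$$

An *extended formulation* of a polyhedron $R$ is a linear system whose solution set maps affinely onto $R$. Its *size* is its number of inequalities, and $\operatorname{xc}(R)$ is the least possible size. JT-LP is an extended formulation of $\Pi$ with one inequality per column.

### 2.2 State Construction

**Definition 2 (States).** We consider three choices for the *state* of a node: its history, its position and cell, or its cell alone. A choice is *valid* if histories with the same state have the same admissible actions.

Histories are always valid. All three choices are valid under minimum leaf support. In each case a state and a split feature determine two distinct child states.

Let $s_0$ be the root state and $A(s)$ the admissible actions at $s$. The *state LP* has the constraints

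$$
\sum_{a\in A(s)}x_{sa}=\mathbf 1\{s=s_0\}+\sum_{(s',f):\ s\text{ is a child of }s'\text{ under }f}x_{s'f}\quad\text{for all }s,\qquad x\ge0. \tag{2}
$$

Let $x^T_{sa}$ indicate that $T$ takes action $a$ at a node with state $s$.

### 2.3 Polyhedral Properties

Define
$$
N_0=\sum_{d=0}^D2^d\binom Fd,\qquad N=\sum_{d=0}^D\binom{2d}{d}\binom Fd .
$$

**Theorem 1 (Convex-hull representation).** *For every valid choice of states, the feasible region of (2) is $\operatorname{conv}\{x^T:T\in\mathcal T\}$, and an optimal LP solution yields an optimal tree. When valid, cell states give $\operatorname{xc}(\Pi_0)\le(K+D)N_0$, and position–cell states give $\operatorname{xc}(\Pi)\le(K+D)N$.*

The proof, in EC.1, reads a solution of (2) as a rule for growing a random tree. Cell states also accommodate penalties that depend only on depth and feature, including the usual uniform penalty. Table 1 compares the column counts.

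**Table 1.** Number of columns divided by $\binom FD$, as $F\to\infty$, for two classes.

| $D$ | JT-LP | Position–cell states | Cell states |
|---|---|---|---|
| 3 | 96 | 58 | 28 |
| 4 | 768 | 220 | 64 |
| 5 | 7,680 | 854 | 144 |
| 8 | 20,643,840 | 53,196 | 1,536 |

**Remark 1 (Objective-dependent reductions).** Tu and Fan also shrink JT-LP by optimizing subtrees in advance for one fixed objective. The reduced models are not extended formulations of $\Pi$, and the bounds below do not concern them.

## 3 Size of Exact Formulations

From now on there are two classes, and the ban on repeated features is the only requirement. The *complete dataset* has one observation for each vector in $\{0,1\}^F$. It is the worst case, because the polytopes of any other dataset are linear images of its polytopes.

**Theorem 2 (Optimal size).** *For the complete dataset the following hold, with absolute implied constants.*

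*(a) If $2\le D\le 2F/3$, then*
$$
N_0\,2^{-O(D^{4/5}\log D)}\le\operatorname{xc}(\Pi_0)\le(D+2)N_0 .
$$

*(b) If $2\le D\le F$, then*
$$
N\,2^{-O(\sqrt D\log^2F)}\le\operatorname{xc}(\Pi)\le(D+2)N .
$$

Part (a) remains true when the number of splits is added as a coordinate, so it covers uniform penalties.

A tree computes a polynomial of degree at most $D$. Such a polynomial is determined linearly by its values on the vectors with at most $D$ ones. These $\sum_{d\le D}\binom Fd$ observations therefore suffice in Theorem 2. For the same reason, a dimension count cannot give the factors $2^D$ and $4^D$.

**Corollary 1 (Growth rates).** *For the complete dataset, $\operatorname{xc}(\Pi)=N^{1+o(1)}$ as $F\to\infty$, uniformly over $2\le D\le F$. In particular, $\operatorname{xc}(\Pi)=5^{F+o(F)}$ for $D=F$. For $D=\lfloor 2F/3\rfloor$, $\operatorname{xc}(\Pi_0)=3^{F+o(F)}$.*

By comparison, JT-LP has more than $2^FF!$ columns at $D=F$.

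Both parts of Theorem 2 embed a partite form of the unique-disjointness matrix used by Fiorini et al. (2015). Write $\operatorname{rk}_+$ for nonnegative rank.

**Proposition 1 (Pairwise matrix).** *Let $m\ge2$ and let $X=X_1\times\dots\times X_m$ be a product of nonempty finite sets. For $\xi\in X$ and maps $\alpha_i:X_i\to\{0,1\}$, put*
$$
U(\alpha,\xi)=\Bigl(\sum_{i=1}^m\alpha_i(\xi_i)-1\Bigr)^2 .
$$
*Then $\operatorname{rk}_+U\ge|X|\,m^{-O(m)}$.*

For fixed $m$, bounds of this type with additional losses are due to Chan et al. (2016) and Lee et al. (2015). We need the dependence on $m$, and give a short sunflower argument in the manner of Razborov (1985).

In our embeddings the features are divided into blocks, and $\xi_i$ is the part of a cell that lies in block $i$. Each row of $U$ is a linear combination of indicators that prescribe two coordinates of $\xi$. The obstacle is that these indicators are not linear in the predictions of a tree.

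For part (a), we partition the cells by a small number of checksums. Within one part, the branch values in any two blocks can be recovered from the other blocks, which makes the indicators linear. For part (b), we pass to a face on which the tree must record the indicators in its last level of splits. EC.2 gives both constructions.

## 4 Size of Approximate Formulations

Theorem 2 uses many observations and demands exactness. At fixed depth, neither is needed to force the exponent $D$. For a nonempty subsample $I'\subseteq I$, let
$$
\operatorname{err}_{I'}(p)=\frac1{|I'|}\sum_{i\in I'}(1-p_{i,y_i}).
$$
Both JT-LP and (2) optimize all these objectives exactly over one feasible region. The optimum always lies in $[0,1/2]$, since a tree may predict the majority class.

**Theorem 3 (Approximation threshold).** *Fix $D\ge1$ and $\varepsilon\in(0,1/4)$. For every sufficiently large $F$ there is a labeled dataset with $F$ features and $n\le F^\varepsilon$ observations that has the following property. For every polyhedron $R\supseteq\Pi_0$ with $\operatorname{xc}(R)\le F^{D-\varepsilon}$, some subsample $I'$ satisfies*
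$$
\min_{p\in\Pi_0}\operatorname{err}_{I'}(p)\ge\frac12-\varepsilon
\qquad\text{and}\qquad
\inf_{p\in R}\operatorname{err}_{I'}(p)<\varepsilon .
$$

The relaxation may depend on all features and labels, but it is fixed before the subsample is chosen. Some condition of this kind is necessary, since for one objective a single inequality stating the optimal value gives an exact bound.

The proof has two ingredients. Let $\Sigma=\mathbb F_2^s$, and call the $m$ components of $\zeta\in\Sigma^m$ its *blocks*. A function $\mu:\Sigma^m\to\mathbb R$ is a *$d$-local density* if $\mathbb E\mu=1$ and $\mathbb E[\mu\mid\zeta_J]\ge0$ whenever $|J|\le d$. Expectations are uniform unless stated otherwise. When $m=Dt$, we divide the block indices into groups $G_1,\dots,G_D$ of size $t$.

**Proposition 2 (Base instance).** *Fix $D\ge1$ and $\varepsilon,\delta,\kappa\in(0,1/4)$. There are integers $s$ and $m=Dt$, and equations $\langle a_c,\zeta\rangle=b_c$ over $\mathbb F_2$ for $c=1,\dots,m^2$, with the following properties.*

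1. *Each $a_c\in\Sigma^m$ has at most $2\kappa m$ nonzero blocks.*
2. *Regard $c$ as an observation with label $b_c$ and with a feature $\sum_{i\in G_j}\langle a_{ci},\omega_i\rangle$ for each $j\le D$ and $\omega\in\Sigma^{G_j}$. Every tree of depth at most $D$ has error at least $1/2-\varepsilon$ on these observations, even if it repeats features.*
3. *Some $(1-\delta)m$-local density $\mu$ satisfies $\mathbb E\bigl[\mu\,(-1)^{b_c+\langle a_c,\zeta\rangle}\bigr]=1$ for every $c$.*

The density is that of Grigoriev (2001) and Schoenebeck (2008). Enlarging the alphabet to bring the locality close to $m$ follows an idea of Beck and Impagliazzo (2013).

For the second ingredient, put $\ell=\lceil\delta^{-2}\rceil$ and let $q$ be a large power of two. Let $\mathcal Y$ be the set of polynomials of degree less than $2\ell$ over $\mathbb F_q$, and fix an $\mathbb F_2$-linear surjection $\phi:\mathbb F_q\to\Sigma$. For $\alpha\in\mathcal Y^m$ and $\xi\in\mathbb F_q^m$, write
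$$
\alpha[\xi]=\bigl(\phi(\alpha_i(\xi_i))\bigr)_{i\le m}\in\Sigma^m.
$$

**Proposition 3 (Transfer to nonnegative rank).** *Fix $\delta\in(0,1/4)$ and $g:\Sigma^m\to[0,1]$. Suppose $\mathbb E[\mu g]<0$ for some $(1-\delta)m$-local density $\mu$. As $q\to\infty$, the matrix with entries $g(\alpha[\xi])$ has nonnegative rank $\Omega(q^{(1-4\delta)m})$.*

This is a variant of the lifting theorems of Göös et al. (2016) and Kothari et al. (2017). It uses their decomposition into blockwise-dense sets and a moment argument from extractor theory (Raz 2005). The variant loses only a small fraction of the exponent, while $\ell$ stays independent of $m$. The second fact keeps the number of observations small.

Theorem 3 also has consequences for the unweighted objective (1). A *scheme* assigns a polyhedron containing $\Pi_0$ to every labeled dataset. Call it *hereditary* if the polyhedron of a subsample always contains the projection of the polyhedron of the full sample. This holds whenever each observation adds its own variables and constraints to a data-independent core, as in the flow model of Aghaei et al. (2025).

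**Corollary 2 (Unweighted instances).** *Let $\lambda=0$ and fix $D$.*

*(a) List each observation of Theorem 3 twice. Every polyhedron of extension complexity at most $F^{D-\varepsilon}$ that contains the resulting $\Pi_0$ gives a bound strictly below the optimum of (1) for some labeling.*

*(b) Suppose a hereditary scheme has size $O(n^cF^{D-\gamma})$ for constants $c,\gamma>0$. For every $\varepsilon>0$ there is a dataset on which its bound is below $\varepsilon$ and the optimum of (1) is at least $1/2-\varepsilon$.*

EC.3 proves the results of this section.

## 5 Conclusion

The factorial in the size of JT-LP can be removed, and what remains is essentially necessary. At fixed depth, the exponent of $F$ cannot be lowered even by accepting a very weak bound.

Three questions remain. For $D=O(\log^4F)$, our bounds on $\operatorname{xc}(\Pi)$ may differ by a factor $2^{D+o(D)}$. We do not determine $\operatorname{xc}(\Pi_0)$ for $D>2F/3$. Finally, the lower bounds concern worst-case data, and it would be useful to know which properties of real datasets permit smaller formulations.

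# Electronic Companion

## EC.1 Proofs for the State Formulation

**Proof of Theorem 1.**

*Convex hull.* Distinct nodes of a tree have distinct cells, and hence distinct states. Thus each $x^T$ satisfies (2).

Conversely, let $x$ satisfy (2) and put $X_s=\sum_a x_{sa}$. Grow a tree from the root, taking action $a$ at state $s$ with probability $x_{sa}/X_s$.

We claim that $s$ occurs with probability $X_s$. It occurs at most once, so this probability equals its expected number of occurrences. By induction on depth, that expectation is the right side of (2), which proves the claim. In particular, states with $X_s=0$ never occur, and the process is well defined.

It follows that $x=\mathbb E\,x^T$. If $x$ is optimal, every tree of positive probability is optimal. One such tree is found by following positive variables from the root.

*Projection.* The coordinate $p^T_{ik}$ is the sum of $x^T_{sk}$ over the states whose cell is satisfied by $z_i$. If states determine positions, $\beta^T_{vf}$ is the sum of $x^T_{sf}$ over the states at $v$.

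*Size.* There are $2^d\binom Fd$ cells of depth $d$. A cell with $w$ ones can occur only at positions with $w$ ones. The number of position–cell states of depth $d$ is therefore
$$
\binom Fd\sum_w\binom dw^2=\binom Fd\binom{2d}d.
$$
Each state has at most $K$ prediction variables and, if $d<D$, at most $F-d$ split variables. Since $(F-d)\binom Fd=(d+1)\binom F{d+1}$, the split variables number at most $DN_0$ and $DN$, respectively. ∎

## EC.2 Proofs for Exact Formulations

Faces and affine images do not increase extension complexity. We also use the following consequence of Farkas' lemma (Yannakakis 1991, Braun et al. 2015). If affine functions $\Lambda_\alpha$ are nonnegative on a polyhedron $R$ and points $w_\xi$ lie in $R$, then

$$
\operatorname{rk}_+\bigl[\Lambda_\alpha(w_\xi)\bigr]\le\operatorname{xc}(R)+1. \tag{3}
$$

In this section feature values and classes are encoded as $\pm1$, and positions remain binary strings. A tree is then a function $T:\{\pm1\}^F\to\{\pm1\}$. For any fixed function $c$, the mean $\mathbb E[c(z)T(z)]$ is linear in $p^T$. A *pattern* on a set of features assigns values to some of them.

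### EC.2.1 The pairwise matrix

**Proof of Proposition 1.** Treat the $X_i$ as disjoint and each $\xi$ as a set of size $m$. Choose the values $\alpha_i(a)$ independently, each equal to one with probability $1/m$. Call $(\alpha,\xi)$ *marked* if $\alpha$ vanishes on $\xi$. Marked pairs have $U=1$, and
$$
\sum_{\xi\in X}\Pr[(\alpha,\xi)\text{ is marked}]=|X|(1-1/m)^m\ge|X|/4 .
$$

The supports of the terms of a nonnegative factorization are rectangles. They cover the marked pairs and contain no zero of $U$. Fix one such rectangle $B\times A$, and for $\xi\in A$ put
$$
\pi(\xi)=\Pr[\alpha\in B\text{ and }(\alpha,\xi)\text{ is marked}].
$$
It suffices to prove $\sum_{\xi\in A}\pi(\xi)\le m^{O(m)}$.

A *sunflower* is a family of sets whose pairwise intersections all equal one kernel. Its *petals* are its members with the kernel removed. Suppose $\xi$ belongs to a sunflower of $p\ge2$ members of $A$. The petals are disjoint and nonempty.

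If $\alpha\in B$ vanishes on $\xi$, it vanishes on the kernel. No petal can then carry exactly one value $1$, since this would place a zero of $U$ in the rectangle. The petals carry exactly one value $1$ independently, each with probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{3m}$. Hence $\pi(\xi)\le\exp(-p/(3m))$.

Every family of more than $m!(p-1)^m$ sets of size $m$ contains a sunflower with $p$ members (Erdős and Rado 1960). Take $p=3mj$ for an integer $j\ge1$. Then at most $(3m^2j)^m$ members of $A$ have $\pi(\xi)>\exp(-j)$. Using $j^m\le m!\,2^m\exp(j/2)$, we obtain
$$
\sum_{\xi\in A}\pi(\xi)\le\sum_{j\ge1}(3m^2j)^m\exp(1-j)=m^{O(m)}.\qquad∎
$$

### EC.2.2 The prediction polytope

**Proof of Theorem 2(a).** The upper bound is Theorem 1.

*Valid inequalities.* Write a cell as a vector $\rho\in\{0,\pm1\}^F$, with zero at each free feature. Let $\mathcal C$ be the set of cells with at most $D$ nonzero entries. The mean of a multilinear polynomial $P$ over the cell $\rho$ is $P(\rho)$. Therefore
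$$
\mathbb E\Bigl[P\cdot\frac{1+T}2\Bigr]=\sum_{\text{leaves }\rho\text{ predicting }+1}2^{-|\operatorname{supp}\rho|}P(\rho). \tag{4}
$$
If $P\ge0$ on $\mathcal C$, this affine function is nonnegative on $\Pi_0$. For each cell $\rho$ of depth $D$, some tree predicts $+1$ exactly on $\rho$. At that tree, (4) equals $2^{-D}P(\rho)$.

*A large product of patterns.* Put $r=\lceil2D^{2/5}\rceil$ and $m=r^2$. Distribute the features among $r^3$ possibly empty *bins*, each of size at most $\lceil F/r^3\rceil$. Index the bins by a row, a column, and a color, each taking $r$ values. The bins with a given row and column form a *block*, so there are $m$ blocks.

Call a pattern *separated* if it fixes at most one feature in each bin. Draw $D$ features in turn without replacement. At each step at least $F/3$ features remain, and at most $DF/r^3$ of them lie in bins already used. The fraction of depth-$D$ cells that are separated is therefore at least
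$$
(1-3D/r^3)^D=2^{-O(D^{4/5})}.
$$

A separated cell fixes between $0$ and $r$ features in each block. Let $(e_1,\dots,e_m)$ be the most frequent vector of these counts among separated cells of depth $D$. Let $X_i$ be the set of separated patterns on block $i$ that fix exactly $e_i$ features. Then $X=\prod_iX_i$ is a set of depth-$D$ cells, and
$$
|X|\ge2^D\binom FD\,2^{-O(D^{4/5})}\,(r+1)^{-m}. \tag{5}
$$

*Checksums.* A *row line* consists of the features with a given row and color. A *column line* consists of those with a given column and color. There are $2m$ lines, and each feature lies in exactly two.

The *signature* of $\rho\in X$ consists of the product of its nonzero entries and the sums $\sum_{f\in L}\rho_f$ over all lines $L$. There are at most $2(2r+1)^{2m}$ signatures. Fix one, with product $\sigma$ and sums $s_L$, and let $X'\subseteq X$ be the set of cells that have it.

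Let $\mathcal S$ be the family of supports of cells in $X$, and define
$$
P_1(\rho)=1-\sigma\sum_{S\in\mathcal S}\prod_{f\in S}\rho_f,\qquad
P_2(\rho)=\sum_L\Bigl(\sum_{f\in L}\rho_f-s_L\Bigr)^2+2\Bigl(D-\sum_f\rho_f^2\Bigr).
$$
Both polynomials are multilinear, because the squares in $P_2$ cancel.

At a cell of $\mathcal C$, at most one product in $P_1$ is nonzero. Thus $P_1\ge0$ on $\mathcal C$, and its zeros there are the cells of $X$ with product $\sigma$. On those cells $\sum_f\rho_f^2=D$, so $P_2\ge0$, with equality exactly on $X'$.

*Pair indicators.* Take blocks $i\ne j$ and patterns $\tau\in X_i$ and $\tau'\in X_j$. The blocks differ in their row or in their column. By symmetry, assume that the rows differ.

Let $f$ be a feature that $\tau$ or $\tau'$ fixes to the value $t_f$. Let $B$ be its bin and $L$ its row line, and put
$$
Q_f(\rho)=\frac{\rho_f}2\Bigl(t_f+s_L-\sum_{f'\in L\setminus B}\rho_{f'}\Bigr).
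$$
If $\rho\in X'$ and $\rho_f\ne0$, separation gives $s_L-\sum_{f'\in L\setminus B}\rho_{f'}=\rho_f$. Hence $Q_f=\mathbf 1\{\rho_f=t_f\}$ on $X'$.

The polynomial $Q_f$ is multilinear and involves only features of $L$. Different features fixed by $\tau$ or $\tau'$ differ in row or color, so their row lines are disjoint. The product $\prod_fQ_f$ is therefore multilinear. Cells of $X'$ fix exactly $e_i$ and $e_j$ features in the two blocks, so on $X'$ this product indicates that the blocks carry $\tau$ and $\tau'$.

*Rank bound.* Each row $U(\alpha,\cdot)$ of the matrix in Proposition 1 is a linear combination of pair indicators. It thus agrees on $X'$ with a multilinear polynomial $Q_\alpha$.

Since $\mathcal C$ is finite, $Q_\alpha+CP_2$ is nonnegative on the zeros of $P_1$ in $\mathcal C$ when $C$ is large. For large $C'$, the polynomial $Q_\alpha+CP_2+C'P_1$ is then nonnegative on all of $\mathcal C$. It still equals $U(\alpha,\cdot)$ on $X'$.

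By (3) and (4), the columns of $U$ indexed by $X'$ have nonnegative rank at most $\operatorname{xc}(\Pi_0)+1$. Summing over signatures gives
$$
|X|\,m^{-O(m)}\le\operatorname{rk}_+U\le2(2r+1)^{2m}\bigl(\operatorname{xc}(\Pi_0)+1\bigr).
$$
Here $m=O(D^{4/5})$. For $D\le2F/3$ the last term of $N_0$ is its largest, so $N_0\le(D+1)2^D\binom FD$. Together with (5), this proves the lower bound. ∎

### EC.2.3 Position-dependent penalties

**Proof of Theorem 2(b).** The upper bound is Theorem 1.

*Parameters.* Put $t_d=\binom{2d}d\binom Fd$. Since $t_d/t_{d-1}<4(F+1-d)/d$, the largest term of $N$ has an index $d<4(F+1)/5$. Forbidding splits at depths $d$ and beyond defines a face of $\Pi$. We may therefore assume $D<4(F+1)/5$ and prove
$$
\operatorname{xc}(\Pi)\ge t_D\,2^{-O(E)},\qquad E=\sqrt D\log^2F .
$$
Since $t_D\le(4F)^D$, this is trivial unless $D\ge C\log^2F$ for a large absolute constant $C$. In the remaining case $F\ge24$, and so $D\le5F/6$.

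Put $r=\lceil\sqrt D\rceil$, $m=r-1$, and $h_0=\lceil9\sqrt D\log F\rceil$. Let $e$ be the largest even integer with $re+h_0+1\le D$, and set
$$
h=D-1-re,\qquad b=\lfloor(F-h-2)/r\rfloor .
$$
For large $C$ we have $m\ge2$, $2\le e\le\sqrt D$, and $h_0\le h<h_0+2r$. Also $rb-re\ge F-D-1-r>0$, so $b>e$.

Choose disjoint blocks $G_1,\dots,G_r$ of $b$ features each, $h$ *address* features, and two *output* features $o_0,o_1$. In this proof every pattern on a block fixes exactly $e$ features.

A *test* $\tau$ consists of three distinct blocks and a pattern on each. Let $\mathbf 1_\tau(z)$ indicate that $z$ satisfies all three patterns. There are at most $r^3(2F)^{3e}\le2^h$ tests, so each can be given its own address $a_\tau\in\{0,1\}^h$.

*A face that records patterns.* We pass to a face in three steps.

First, require every position of depth less than $D$ to split, according to the following schedule:

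- the first $e$ levels use features of $G_1$, the next $e$ use $G_2$, and so on through $G_r$;
- the next $h$ levels use the address features in a fixed order;
- the last level uses $o_0$ or $o_1$.

This defines a face, because at each position the sum of $\beta_{vf}$ over the permitted features is at most one. Each position $u$ of depth $re$ now has a pattern $\rho_i(u)$ on each block.

Second, on this face $\mathbb E[T(z_{o_0}+z_{o_1})]\le1$. Equality holds exactly when each leaf predicts the value of the output feature queried at its parent. Impose equality.

Third, put $w_u(\tau)=\beta_{ua_\tau,o_1}$, where $ua_\tau$ denotes concatenation. For the remaining trees,
$$
\sum_\tau\mathbb E\Bigl[T\,z_{o_1}\bigl(\mathbf 1_\tau-\tfrac34\bigr)\mathbf 1\{\text{the address of }z\text{ is }a_\tau\}\Bigr]
=2^{1-D}\sum_{u,\tau}w_u(\tau)\bigl(\mathbb E[\mathbf 1_\tau\mid u]-\tfrac34\bigr). \tag{6}
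$$
Say that $u$ *matches* $\tau$ if it has the three patterns of $\tau$. In that case $\mathbb E[\mathbf 1_\tau\mid u]=1$. Otherwise $\tau$ contradicts the cell of $u$ or fixes a feature that is free there, and the conditional mean is at most $1/2$.

Each $u$ matches exactly $\binom r3$ tests. Hence the linear function (6) is maximized precisely by the trees with
$$
w_u(\tau)=\mathbf 1\{u\text{ matches }\tau\}\quad\text{for all }u,\tau .
$$
Let $\Phi$ be the resulting face. Every choice of the first $re$ levels that follows the schedule extends to a tree in $\Phi$.

*A block-diagonal slack matrix.* For $i\le m$, let $X_i$ be the set of patterns on $G_i$ that use each branch value $e/2$ times. Let $V$ be the set of strings $v_1\cdots v_m$ in which each $v_i\in\{0,1\}^e$ has $e/2$ ones. Fix a pattern $\rho^*$ on $G_r$ and an order of its features, and let $v^*$ be the corresponding string of branch values.

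Take $v\in V$ and maps $\alpha_i:X_i\to\{0,1\}$, extended by zero to the other patterns. With $u=vv^*$, define
$$
\Lambda_{v,\alpha}(T)=\mathbf 1\{\rho_r(u)=\rho^*\}\Bigl(\sum_{i=1}^m\alpha_i(\rho_i(u))-1\Bigr)^2\ge0 .
$$
This is a linear combination of indicators that $u$ matches a test. On $\Phi$ it is therefore linear in $\beta$.

For $v'\in V$ and $\xi\in\prod_{i\le m}X_i$, define a tree $T_{v',\xi}$ in $\Phi$ as follows. Order the features of each $\xi_i$ so that their branch values spell $v'_i$, and query them in this order on every path. At position $v'$, continue with the features of $\rho^*$ in their fixed order. At all other positions of depth $me$, continue with a different $e$-subset of $G_r$, which exists since $b>e$. Then
$$
\Lambda_{v,\alpha}(T_{v',\xi})=\mathbf 1\{v=v'\}\,U(\alpha,\xi).
$$

No rank-one term of a nonnegative factorization can meet two diagonal blocks of this matrix. By (3) and Proposition 1,
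$$
\operatorname{xc}(\Pi)+1\ge|V|\operatorname{rk}_+U\ge\left[\binom be\binom e{e/2}^2\right]^m m^{-O(m)}. \tag{7}
$$

*Counting.* By log-concavity, $\binom be^r$ is the largest of the at most $(b+1)^r$ terms in the Vandermonde expansion of $\binom{rb}{re}$. Each unit change of an index alters a nonzero binomial coefficient with upper index at most $F$ by a factor of at most $F$. Both $F-rb$ and $D-re$ are $O(\sqrt D\log F)$. Therefore
$$
\binom be^r\ge\binom FD2^{-O(E)},\qquad
\binom e{e/2}^{2r}\ge\frac{4^{re}}{(e+1)^{2r}}\ge4^D2^{-O(E)} .
$$
Replacing the exponent $r$ by $m=r-1$ costs at most $(4F)^e=2^{O(E)}$, and $m^{O(m)}=2^{O(E)}$. Thus (7) is at least $t_D2^{-O(E)}$. ∎

**Proof of Corollary 1.** If $D\ge\log^5F$, the loss in Theorem 2(b) is $2^{o(D)}$, while $N\ge2^D$. If $D<\log^5F$, Theorem 2(a) and $N\le2^DN_0$ give
$$
\operatorname{xc}(\Pi)\ge\operatorname{xc}(\Pi_0)\ge N2^{-O(D)}.
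$$
In this case $D=o(\log N)$, since $N\ge(F/D)^D$.

For $D=F$, the binomial theorem gives $5^F/(2F+1)\le N\le5^F$. For $D=\lfloor2F/3\rfloor$, Stirling's formula gives $N_0=3^{F+o(F)}$. ∎

## EC.3 Proofs for Approximate Formulations

### EC.3.1 The base instance

**Proof of Proposition 2.** Choose positive integers $s$ and $u$ with $(1-\kappa)^u+2^{-s}\le\delta/2$, and let $m=Dt$ be large. Generate the blocks of all $a_c$ independently. Each is uniform in $\Sigma$ with probability $\kappa$ and zero otherwise. Choose the $b_c$ independently and uniformly.

For a nonempty set $W$ of equations, put $a_W=\sum_{c\in W}a_c$. The blocks of $a_W$ are independent, and each is nonzero with probability at least $\kappa/2$. If $|W|>u$, each is zero with probability at most $\delta/2$.

There are $O(m^{4u})$ sets with $|W|\le2u$. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, property 1 holds together with the following two properties:

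- **(A)** $a_W\ne0$ whenever $1\le|W|\le2u$.
- **(B)** $a_W$ has more than $(1-\delta)m$ nonzero blocks whenever $u<|W|\le2u$.

For property 2, the number of trees is at most $(D2^{st}+3)^{2^{D+1}}=2^{O(m)}$. Given the $a_c$, each tree has error below $1/2-\varepsilon$ with probability at most $\exp(-2\varepsilon^2m^2)$. For large $m$, some outcome therefore satisfies properties 1 and 2, (A), and (B).

For property 3, put
$$
\psi_W(\zeta)=\prod_{c\in W}(-1)^{b_c+\langle a_c,\zeta\rangle},\qquad \mu=\sum_{|W|\le u}\psi_W .
$$
By (A), $\mathbb E\mu=1$ and $\mathbb E[\mu\psi_{\{c\}}]=1$ for every $c$.

Let $|J|\le(1-\delta)m$. Then $\mathbb E[\mu\mid\zeta_J]$ is the sum of $\psi_W$ over the sets $W$ with $|W|\le u$ and $a_W$ supported in $J$. By (B), these sets form a group under symmetric difference. For fixed $\zeta$, the map $W\mapsto\psi_W(\zeta)$ is a character of this group. Its sum is zero or the order of the group, and so is nonnegative. ∎

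### EC.3.2 Transfer to nonnegative rank

**Proof of Proposition 3.** Choose $\eta>0$ so small that $\nu=\mu+\eta$ satisfies $\mathbb E[\nu g]<0$. Put $\tau=q^{-(1-2\delta)^2m}$.

*Regular sets.* Let $\theta>1$. Call a nonempty set $A\subseteq\Omega^m$ *$\theta$-regular with fixed set $J$* if its members agree on $J$ and a uniform $\omega\in A$ satisfies
$$
\Pr[\omega_H=a]\le(\theta/|\Omega|)^{|H|}
$$
for every $H$ disjoint from $J$ and every $a\in\Omega^H$.

Every set $A$ of density at least $\tau$ has such a subset with $\theta^{|J|}\le1/\tau$. To see this, take an inclusion-maximal $J$ for which some $a$ satisfies $\Pr[\omega_J=a]\ge(\theta/|\Omega|)^{|J|}$. The empty set qualifies, so $J$ exists. By maximality, $\{\omega\in A:\omega_J=a\}$ is $\theta$-regular. The probability of this subset is at most $|\Omega|^{-|J|}/\tau$, which gives $\theta^{|J|}\le1/\tau$.

Repeated removal partitions any set into regular pieces and a remainder of density below $\tau$. We use this in two ways:

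- For columns $\xi\in\mathbb F_q^m$, take $\theta=q^{1-2\delta}$. The fixed sets $J$ have size at most $(1-2\delta)m$.
- For rows $\alpha\in\mathcal Y^m$, take $\theta=q^{1/\delta}$. The fixed sets $J'$ have size at most $\delta m$.

*Characters on regular rectangles.* Draw $\alpha$ and $\xi$ independently and uniformly from regular pieces with fixed sets $J'$ and $J$. Let $\chi=\prod_i\chi_i$ be a character of $\Sigma^m$. Let $H$ be the set of $i\notin J\cup J'$ for which $\chi_i$ is nontrivial, and suppose $H\ne\varnothing$.

The factors of $\chi(\alpha[\xi])$ with $i\in J$ depend only on $\alpha$. Those with $i\in J'\setminus J$ depend only on $\xi$, and we denote their product by $\sigma(\xi)\in\{\pm1\}$. Thus $|\mathbb E\chi(\alpha[\xi])|\le\mathbb E_\alpha|\Psi(\alpha_H)|$, where
$$
\Psi(\alpha_H)=\mathbb E_\xi\Bigl[\sigma(\xi)\prod_{i\in H}\chi_i\bigl(\phi(\alpha_i(\xi_i))\bigr)\Bigr].
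$$
By Jensen's inequality and row regularity,
$$
|\mathbb E\chi(\alpha[\xi])|^{2\ell}\le q^{|H|/\delta}\,\mathbb E\,\Psi(\alpha')^{2\ell},
$$
where $\alpha'$ is uniform on $\mathcal Y^H$.

Expand the power using independent copies $\xi^1,\dots,\xi^{2\ell}$ of $\xi$. A uniform polynomial in $\mathcal Y$ takes independent uniform values at any $2\ell$ distinct points. A term therefore has mean zero if, for some $i\in H$, a value occurs exactly once among $\xi^1_i,\dots,\xi^{2\ell}_i$. In every other term, at least $\ell$ copies repeat an earlier value in each coordinate $i\in H$.

For each $i\in H$ and each copy, record the first copy that has the same value in coordinate $i$. There are at most $(2\ell)^{2\ell|H|}$ possible records. Expose the copies in order. By column regularity, a record with at least $\ell|H|$ repetitions has probability at most $q^{-2\delta\ell|H|}$. Since $\delta\ell\ge1/\delta$,
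$$
|\mathbb E\chi(\alpha[\xi])|^{2\ell}\le\bigl((2\ell)^{2\ell}q^{-1/\delta}\bigr)^{|H|}=o(1), \tag{8}
$$
uniformly over the pieces.

In the Fourier expansion of $\nu$, the terms with $H=\varnothing$ sum to $\mathbb E[\nu\mid\zeta_{J\cup J'}]$. This is at least $\eta$ at every point, because $|J\cup J'|\le(1-\delta)m$. The number of other terms and their coefficients do not depend on $q$. By (8), for large $q$ the mean of $\nu(\alpha[\xi])$ is nonnegative on every product of regular pieces.

*Rank bound.* We finish with the hyperplane separation argument, which Rothvoß (2017) attributes to Fiorini. Let $\alpha$ and $\xi$ now be uniform on their full domains. Partitioning both sides of an arbitrary rectangle $B\times A$ gives
$$
\mathbb E\bigl[\nu(\alpha[\xi])\,\mathbf 1_{B\times A}\bigr]\ge-2\tau\|\nu\|_\infty .
$$

A nonnegative rank-one matrix with entries at most one is an average of rectangle indicators. Indeed, scale both factors into $[0,1]$ and threshold them at independent uniform levels. The same lower bound therefore holds for each term of a nonnegative factorization of $g(\alpha[\xi])$.

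Since $\alpha[\xi]$ is uniform on $\Sigma^m$, a factorization with $k$ terms gives $\mathbb E[\nu g]\ge-2k\tau\|\nu\|_\infty$. The left side is a negative constant. Hence $k=\Omega(1/\tau)=\Omega(q^{(1-4\delta)m})$. ∎

### EC.3.3 Construction of the dataset

**Proof of Theorem 3.** Apply Proposition 2 with
$$
\delta=\frac{\varepsilon}{5D},\qquad \ell=\lceil\delta^{-2}\rceil,\qquad \kappa=\frac{\varepsilon}{8\ell D}.
$$
The resulting system does not depend on $F$. Let $q$ be the largest power of two with $Dq^t\le F$, so that $q^t=\Theta(F)$. Let $S_c$ be the set of nonzero blocks of $a_c$.

*Dataset.* Create a feature $(j,\omega)$ for each $j\le D$ and $\omega\in\mathbb F_q^{G_j}$. Duplicate features until there are exactly $F$.

Create an observation for each equation $c$ and each tuple $(\alpha_i)_{i\in S_c}\in\mathcal Y^{S_c}$. Its label is $b_c$, and its value on feature $(j,\omega)$ is
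$$
\sum_{i\in G_j\cap S_c}\bigl\langle a_{ci},\phi(\alpha_i(\omega_i))\bigr\rangle\in\mathbb F_2 .
$$
By property 1, $n\le m^2q^{4\ell\kappa m}=m^2q^{\varepsilon t/2}\le F^\varepsilon$ for large $F$.

*Optimal error.* For $\alpha\in\mathcal Y^m$, let $I_\alpha$ consist of the $m^2$ observations $(c,\alpha_{S_c})$. On $I_\alpha$, every feature coincides with a feature from property 2. Every tree thus has error at least $1/2-\varepsilon$ on every $I_\alpha$.

*Relaxation bound.* Let $\operatorname{viol}(\zeta)$ be the fraction of equations that $\zeta$ violates. This is the error of the tree in property 2 that predicts the parity of the $D$ features given by $\zeta_{G_1},\dots,\zeta_{G_D}$. Hence $\operatorname{viol}\ge1/2-\varepsilon>\varepsilon$, and $g=\operatorname{viol}-\varepsilon$ takes values in $[0,1]$. By property 3, $\mathbb E[\mu g]=-\varepsilon$.

For $\xi\in\mathbb F_q^m$, let $T_\xi$ be the depth-$D$ tree that predicts the parity of the features $(j,\xi_{G_j})$, $j=1,\dots,D$. Then
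$$
\operatorname{err}_{I_\alpha}(p^{T_\xi})-\varepsilon=g(\alpha[\xi]).
$$

Suppose $R\supseteq\Pi_0$ satisfies $\operatorname{err}_{I_\alpha}\ge\varepsilon$ for every $\alpha$. By (3) and Proposition 3,
$$
\operatorname{xc}(R)+1=\Omega\bigl(q^{(1-4\delta)Dt}\bigr)=\Omega\bigl(F^{D-4\varepsilon/5}\bigr).
$$
For large $F$, this rules out $\operatorname{xc}(R)\le F^{D-\varepsilon}$. ∎

**Proof of Corollary 2.**

(a) Add equations requiring the two copies of each observation to have equal coordinates, and the two class coordinates of each observation to sum to one. This adds no inequality and yields a relaxation for the original dataset. Let $I'$ be the subsample that Theorem 3 provides for it.

Give both copies of each $i\in I'$ the label $y_i$. Give the two copies of every other observation opposite labels. With $\theta=|I'|/n$, objective (1) becomes
$$
\frac{1-\theta}2+\theta\operatorname{err}_{I'}.
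$$
Since $\varepsilon<1/2-\varepsilon$, the bound is strictly below the optimum.

(b) We may assume $\varepsilon<1/4$ and $(c+1)\varepsilon<\gamma$. On the dataset of Theorem 3, the scheme has size $O(F^{D-\gamma+c\varepsilon})$, which is at most $F^{D-\varepsilon}$ for large $F$. Take the resulting subsample $I'$ as a dataset in its own right. Its optimum is at least $1/2-\varepsilon$. Since the scheme is hereditary, its polyhedron for $I'$ contains a point with error below $\varepsilon$. ∎
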